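\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Esc}{E_{\mathrm{sc}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\title{Distributed Correlation Detection and an Operational Interpretation of the Quantum Maximal Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two separated parties want to distinguish many copies of a finite-dimensional correlated state from product states, using little communication. Classically, weak correlations are expensive to detect: each bit sent buys only a small fraction of a bit of type-II error exponent, however many rounds are used. We show that this limitation disappears in quantum theory at low rates. With shared entanglement and two-way communication, the rate needed for exponent $E$ is $E+O(E/\log\frac1E)$ as $E\to0$ for every correlated state, and it is never less than $E$. Without prior entanglement, one qubit per bit of exponent suffices in the same limit, which is optimal for separable states. In the entanglement-assisted setting we also find the two leading terms of the strong converse exponent, for rates $0<R\le E$ and $E\to0$. The first is the same for all correlated states. The second singles out one quantum version of R\'enyi's maximal correlation. Finally, for a fixed correlated state that is strongly diluted with the product of its marginals, we determine the excess of the rate over $E$ up to factors independent of the dilution, for all exponents up to a constant fraction of the mutual information.
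\end{abstract}

\section{Introduction}

The mutual information tells us how quickly evidence for a correlation accumulates when one observer holds all the data. Often, however, the two systems sit in different laboratories, and communication is scarcer than samples. It is then natural to ask how much evidence one bit of communication can buy, and which measure of correlation sets this price.

We study this question for the composite test of Hayashi and Tomamichel~\cite{HT}. Fix a finite-dimensional state $\rho_{AB}$ that is \emph{correlated}, meaning $\rho_{AB}\ne\rho_A\otimes\rho_B$. Alice holds $A^n$, Bob holds $B^n$, and they face two possibilities.
\begin{description}
\item[null hypothesis] They share $\rho_{AB}^{\otimes n}$.
\item[alternative hypothesis] They share $\rho_A^{\otimes n}\otimes\sigma_{B^n}$ for an unknown state $\sigma_{B^n}$.
\end{description}
If $\rho_{AB}$ is produced by a channel, the alternative says that the channel is useless. The type-I error $\alpha$ is the probability of missing the correlation, and the type-II error $\beta$ is the worst-case probability of reporting one that is absent. A single observer can achieve $\alpha\to0$ and $\beta\le2^{-nE}$ if $E<I(A\!:\!B)_\rho$, but not if $E>I(A\!:\!B)_\rho$~\cite{HT}. We let Alice and Bob share entanglement and exchange $nR$ bits in total. The least rate at which they attain the exponent $E$ is denoted $R^*(E)$.

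For classical data and classical protocols this is the problem of Ahlswede and Csisz\'ar~\cite{AC}, and the price of evidence is set by a strong data-processing inequality. If the data are uniform bits with correlation coefficient $t$, then
\begin{equation}\label{eq:classical}
R\ge E/t^2
\end{equation}
for every classical protocol, even with shared randomness and any number of rounds~\cite{LCV,HLPS}. One might expect the quantum answer to be a similar constant depending on the state.

\paragraph{Main Results.}
It is not. For every correlated state, including every classical one, we prove
\begin{equation}\label{eq:intro1}
\lim_{E\to0}\frac{R^*(E)}{E}=1 .
\end{equation}
Thus, to first order, an arbitrarily weak correlation is as cheap to detect as a perfect one. In fact, for fixed $\alpha\in(0,1)$ and sufficiently many copies, the best type-II error with $k$ bits is $2^{-k}$ up to a factor independent of $k$ (Theorem~\ref{th:stein}). Two messages suffice, one of them of constant length. One-way communication does not achieve~\eqref{eq:intro1} for any state of full rank (Proposition~\ref{pr:oneway}). If there is no prior entanglement and the parties send qubits, then one qubit per bit of exponent suffices as $E\to0$, and this is optimal for separable states (Theorem~\ref{th:qubits}). Quantum communication therefore beats~\eqref{eq:classical} by the unbounded factor $1/t^2$.

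The strength of the correlation reappears at the next order. Let $\Esc(R,E)$ be the \emph{strong converse exponent}, the exponential rate of decay of the optimal $1-\alpha$. For every correlated state, and uniformly in $0<R\le E$ as $E\to0$, we find (Theorem~\ref{th:sc})
\begin{equation}\label{eq:intro2}
\Esc(R,E)=\frac{E-R}{2}+\frac{E+R}{\log(1/E)}\Big(\log\frac1\mu+o(1)\Big).
\end{equation}
Here $\mu$ is the \emph{maximal correlation}
\begin{equation}\label{eq:mu}
\mu:=\max_{a,b}\frac{\big|\tr[\rho_{AB}(a\otimes b)]\big|}{\big\|\rho_A^{1/4}a\rho_A^{1/4}\big\|_2\,\big\|\rho_B^{1/4}b\rho_B^{1/4}\big\|_2},
\end{equation}
where $a,b$ are non-zero operators on the supports of the marginals with $\tr[\rho_Aa]=\tr[\rho_Bb]=0$. R\'enyi's classical measure~\cite{Renyi} has many quantum extensions~\cite{Beigi,GT}, and~\eqref{eq:intro2} identifies the one that governs this task.

Finally, we consider the weakly correlated states $\rho_t=(1-t)\rho_A\otimes\rho_B+t\rho_{AB}$, whose mutual information is of order $t^2$. For $0<t\le t_0$ and $0<E\le c_0t^2$, their optimal rate satisfies (Theorem~\ref{th:second})
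\begin{equation}\label{eq:intro3}
R_t^*(E)=E+\Theta\bigg(\frac{E}{t\log(t^2/E)}\bigg),
\end{equation}
where $t_0$, $c_0$ and the implied constants depend only on $\rho_{AB}$. In particular, a constant fraction of the mutual information is attained at rate $\Theta(t)$. For correlated bits, \eqref{eq:classical} requires a rate bounded away from zero to do the same.

We do not determine the exact value of $R^*(E)$ at a fixed $E$, nor the constant in~\eqref{eq:intro3}.

\paragraph{Related Work.}
The single-observer problem has been developed further, for instance through doubly minimized R\'enyi mutual informations~\cite{Burri} and universal detectors~\cite{WMT}. Classical interactive testing against independence is treated in~\cite{XK,LCV,HLPS}. On the quantum side, \cite{CDR} studies one-way communication at positive rate and~\cite{SHCB} studies zero-rate communication. The recent papers~\cite{DSW,CDSW} concern property testing with copies of a state spread over many nodes. We know of no earlier determination of the low-rate behavior for interactive quantum protocols. The norms in~\eqref{eq:mu} and their tensorization appear in~\cite{CaoLu,GT}.

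Several ingredients of our protocols are borrowed. Encoding an empirical correlation as an amplitude is the idea of the distributed Deutsch--Jozsa algorithm~\cite{BCW}. That this amplitude tolerates noise in large dimension underlies the quantum strategy for the Khot--Vishnoi game~\cite{BRSW}. We test entanglement by hashing~\cite{BDSW}, and we remove a logarithmic factor from amplitude amplification by a recursion modeled on~\cite{HMW,CCH}. Random matrices are used as in the theory of Grothendieck inequalities~\cite{Pisier}. Our converses treat the acceptance probability as a polynomial in one variable, in the spirit of~\cite{Razborov}. The main new estimate is Lemma~\ref{lm:outer}, which bounds this polynomial on a complex disc in terms of both the communication and the type-II error.

\paragraph{Outline.}
Section~\ref{sc:pre} collects notation and tools, and Section~\ref{sc:mu} develops the properties of $\mu$ that we need. Section~\ref{sc:prob} defines the problem and proves the estimates behind the converses. Sections~\ref{sc:stein}, \ref{sc:sc} and~\ref{sc:second} establish \eqref{eq:intro1}, \eqref{eq:intro2} and~\eqref{eq:intro3}, respectively. The appendices treat unassisted and one-way protocols.

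\section{Notation and Preliminaries}\label{sc:pre}

All systems are finite-dimensional and logarithms are binary. We write $\|\cdot\|_p$ for the Schatten norms and $\|\cdot\|$ for the operator norm. Powers of positive semi-definite operators are taken on the support. Throughout, $\rho=\rho_{AB}$ is correlated. We assume $\rho_A,\rho_B>0$, which loses nothing because Bob can reject whenever a copy lies outside the support of $\rho_B$. For $z\in\mathbb C$ we set
\begin{equation}
\rho_z:=(1-z)\,\rho_A\otimes\rho_B+z\,\rho_{AB}.
\end{equation}

\subsection{Analytic Tools}

We use the three-lines theorem and two other forms of the maximum principle~\cite{Ransford}. Let $f$ be a polynomial. If $0<r_1<r\le r_2$ and $|f|\le M_i$ on the circle $|z|=r_i$, the three-circles theorem gives
\begin{equation}\label{eq:circles}
|f(r)|\le M_1^{\theta}M_2^{1-\theta},\qquad\theta=\frac{\log(r_2/r)}{\log(r_2/r_1)}.
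\end{equation}
If $|f|\le M$ on the disc $|z|\le r$, where $M\ge1$, and $|f|\le1$ on $[-r,r]$, then
\begin{equation}\label{eq:halfdisc}
|f(z)|\le M^{2|z|/r}\qquad\text{for }|z|\le r .
\end{equation}
Indeed, $\frac2\pi\arg\frac{r+z}{r-z}$ is bounded and harmonic on the upper half-disc, equals $0$ on the diameter and $1$ on the arc, and is at most $\frac4\pi\arctan(|z|/r)$. Multiplied by $\log M$, it dominates $\log|f|$. The lower half-disc is treated in the same way.

We also need a result on random matrices. Let $\{g_I\}$ be finitely many independent $D\times D$ matrices from the Gaussian unitary ensemble, with $\Exp g_I^2=1$, and let $\{a_I\}$ be fixed Hermitian matrices. Then almost surely
\begin{equation}\label{eq:gue}
\limsup_{D\to\infty}\Big\|\sum_Ia_I\otimes g_I\Big\|\le2\Big\|\sum_Ia_I^2\Big\|^{1/2},\qquad\lim_{D\to\infty}\frac1D\tr[g_Ig_J]=\delta_{IJ}.
\end{equation}
The first statement is the strong convergence theorem of Haagerup and Thorbj{\o}rnsen~\cite{HaTh} combined with the norm bound for free semicircular systems; see also~\cite{Pisier}. It applies equally to the complex conjugates $\bar g_I$.

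\subsection{Parity Checks}\label{sc:checks}

Let Alice and Bob hold registers $A'$ and $B'$ of $d$ qubits each. Write $|\Phi\rangle=2^{-d/2}\sum_i|i\rangle|i\rangle$ and $\Phi=|\Phi\rangle\langle\Phi|$. As $P$ ranges over the $4^d$ Pauli strings, the operators $P\otimes\bar P$ are diagonal in the Bell basis, with eigenvalues $\pm1$. All of them fix $|\Phi\rangle$, and every other Bell state is fixed by exactly half of them. For a uniformly random \emph{seed} $s=(P_1,\dots,P_\ell)$ we therefore have
\begin{equation}\label{eq:hash}
\Pi_s:=\prod_{i=1}^{\ell}\frac{1+P_i\otimes\bar P_i}{2},\qquad\Exp_s\Pi_s=\Phi+2^{-\ell}(1-\Phi).
\end{equation}

In a \emph{parity check} the parties draw $P$ from shared randomness and take a fresh EPR pair. Alice applies $P$ controlled on her half of the pair, and Bob applies $\bar P$ controlled on his. They measure the pair in the basis $|\pm\rangle$ and obtain bits $u$ and $v$. The Kraus operator for this outcome is $2^{-3/2}(1+(-1)^{u+v}P\otimes\bar P)$. The check is \emph{passed} if $u=v$. It uses no communication until the bits are compared. After $\ell$ checks, the event that both parties hold one given string has the effect $2^{-\ell}\Exp_s\Pi_s$.

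\section{Maximal Correlation}\label{sc:mu}

\subsection{Definition and Basic Properties}

For $\tau\ge0$ put $\|a\|_\tau:=\|\tau^{1/4}a\tau^{1/4}\|_2$. This is a Hilbert space norm on operators on the support of $\tau$, and $\|\cdot\|_{\tau\otimes\tau'}$ is the norm of the tensor product space. We view an operator $\xi$ on a bipartite system as the bilinear form $(a,b)\mapsto\tr[\xi(a\otimes b)]$. Norms of bilinear forms on Hilbert spaces multiply under tensor products.

\begin{lemma}\label{lm:contract}
Every $\xi_{A'B'}\ge0$ satisfies $|\tr[\xi(a\otimes b)]|\le\|a\|_{\xi_{A'}}\|b\|_{\xi_{B'}}$ for all $a,b$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the left-hand side is at most $\|\xi_{A'}^{1/2}a\|_2\|b\,\xi_{B'}^{1/2}\|_2$, and also at most $\|a\,\xi_{A'}^{1/2}\|_2\|\xi_{B'}^{1/2}b\|_2$. Put $\tilde a=\xi_{A'}^{1/4}a\,\xi_{A'}^{1/4}$ and $\tilde b=\xi_{B'}^{1/4}b\,\xi_{B'}^{1/4}$. These two bounds show that
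\[
\zeta\mapsto\tr\Big[\xi\Big(\xi_{A'}^{-\zeta/2}\,\tilde a\,\xi_{A'}^{-(1-\zeta)/2}\otimes\xi_{B'}^{-(1-\zeta)/2}\,\tilde b\,\xi_{B'}^{-\zeta/2}\Big)\Big]
\]
has modulus at most $\|\tilde a\|_2\|\tilde b\|_2$ on $\operatorname{Re}\zeta=1$ and on $\operatorname{Re}\zeta=0$, respectively. Apply the three-lines theorem at $\zeta=\frac12$.
\end{proof}

Call $a$ \emph{centered} if $\tr[\rho_Aa]=0$, and likewise on $B$. The identity is a unit vector for $\|\cdot\|_{\rho_A}$, and the centered operators form its orthogonal complement. By~\eqref{eq:mu}, $\mu$ is the norm of the form $\rho$ on centered operators, so $0<\mu\le1$. The form and the inner products are real on Hermitian operators. Hence the maximum is attained by Hermitian $a$ and $b$.

In orthonormal bases that start with the identity, the form $\rho_z$ has the matrix $1\oplus zK$ with $\|K\|=\mu$. Thus $\rho_t$ has maximal correlation $t\mu$ for $t\in[0,1]$, and the form $\rho_z$ has norm one whenever $|z|\le1/\mu$. Together with Lemma~\ref{lm:contract} this gives
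\begin{equation}\label{eq:tensor}
\big|\tr[(\rho_z^{\otimes n}\otimes\xi)(a\otimes b)]\big|\le\|a\|_{\rho_A^{\otimes n}\otimes\xi_{A'}}\,\|b\|_{\rho_B^{\otimes n}\otimes\xi_{B'}}\qquad\text{for }|z|\le1/\mu,
\end{equation}
for all $\xi_{A'B'}\ge0$ and all operators $a$ on $A^nA'$ and $b$ on $B^nB'$.

\subsection{Asymptotic Achievability}

The next result turns $\mu$ into an amplitude that local operations can produce. Under the null hypothesis the amplitude is about $\mu^m$. Under the alternative it is as small as a product of $m$ independent statistical fluctuations.

\begin{proposition}\label{pr:block}
Let $0<\nu<\mu$. There are $m\in\mathbb N$ and $C>0$ such that, for all large $N$, there exist $d$-qubit registers $A',B'$ and contractions $X$ on $A^{mN}A'$ and $Y$ on $B^{mN}B'$ with the following property. The operator $W:=\langle\Phi|X\otimes Y|\Phi\rangle$ on $A^{mN}B^{mN}$ satisfies
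\begin{equation}\label{eq:block}
\tr[\rho^{\otimes mN}W^\dagger W]\ge\nu^{2m},\qquad\tr[(\rho_A^{\otimes mN}\otimes\sigma)W^\dagger W]\le CN^{-m}
\end{equation}
for all states $\sigma$ on $B^{mN}$.
\end{proposition}

\begin{proof}
We first replace the norms in~\eqref{eq:mu} by second moments. Let $a,b$ be centered Hermitian unit vectors with $\tr[\rho(a\otimes b)]=\mu$. Work in an eigenbasis of $\rho_A$, with eigenvalues $\lambda_i$. Write $a=\sum_\omega a_\omega$, where $a_\omega$ keeps the entries $(i,j)$ with $\log(\lambda_i/\lambda_j)=\omega$. The $a_\omega$ are centered and orthogonal, and $a_\omega^\dagger=a_{-\omega}$. So $\omega\mapsto\|a_\omega\|_{\rho_A}^2$ is a symmetric probability distribution. Define the Hermitian operator
\[
\hat a:=\sum_{|\omega_1+\dots+\omega_m|\le m^{2/3}}a_{\omega_1}\otimes\dots\otimes a_{\omega_m},
\]
and define $\hat b$ in the same way. Chebyshev's inequality gives $\|\hat a-a^{\otimes m}\|_{\rho_A^{\otimes m}}\to0$ as $m\to\infty$, and likewise for $\hat b$. On the $m$-th tensor powers of the centered subspaces, the form $\rho^{\otimes m}$ has norm $\mu^m$. Hence $\tr[\rho^{\otimes m}(\hat a\otimes\hat b)]=(1-o(1))\mu^m$.

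Moreover, $\hat a$ only connects eigenvalues of $\rho_A^{\otimes m}$ whose ratio is at most $2^{m^{2/3}}$. Therefore $\tr[\rho_A^{\otimes m}\hat a^2]\le2^{m^{2/3}/2}$, and the same holds for $\hat b$. After fixing a large $m$ and rescaling, we have
\begin{equation}\label{eq:hats}
\tr[\rho_A^{\otimes m}\hat a^2]=\tr[\rho_B^{\otimes m}\hat b^2]=1,\qquad\tr[\rho^{\otimes m}(\hat a\otimes\hat b)]\ge10\nu^m .
\end{equation}
Implied constants below may depend on $m,\hat a,\hat b$, but not on $N$ or $\sigma$.

Next, arrange $mN$ copies in $m$ groups of size $N$. An index $I\in\{1,\dots,N\}^m$ selects one copy from each group. Let $\hat a_I$ and $\hat b_I$ act on the selected copies. If $I\ne J$, some copy is selected by $I$ alone. Since $\hat a$ is a sum of products of centered operators, we get $\tr[\rho_A^{\otimes mN}\hat a_I\hat a_J]=\delta_{IJ}$. Thus $W_0:=N^{-m}\sum_I\hat a_I\otimes\hat b_I$ satisfies
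\begin{equation}\label{eq:W0}
\|W_0\|=O(1),\qquad\tr_{A^{mN}}[\rho_A^{\otimes mN}W_0^2]=N^{-2m}\sum_I\hat b_I^2\le\|\hat b\|^2N^{-m}.
\end{equation}

Let $G=N^{-m}\sum_I\hat a_I^2$, and let $\Pi_A$ be its spectral projector for eigenvalues at most $2$. We claim that
\begin{equation}\label{eq:typical}
\tr[\rho_A^{\otimes mN}(1-\Pi_A)]\le\tr[\rho_A^{\otimes mN}(G-1)^{2m}]=O(N^{-m}).
\end{equation}
To see this, expand the moment as an average over $(I_1,\dots,I_{2m})$ of the expectation of $\prod_j(\hat a_{I_j}^2-1)$. Join $j$ and $j'$ if $I_j$ and $I_{j'}$ select a common copy. The expectation is bounded, and it vanishes if this graph has an isolated vertex. Otherwise the graph contains a forest with $m$ edges. A given such forest occurs for at most a fraction $(m/N)^m$ of the tuples, which proves~\eqref{eq:typical}. Define $\Pi_B$ in the same way, and put $\Pi=\Pi_A\otimes\Pi_B$.

Finally, set
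\[
X=\frac{1}{3N^{m/2}}\sum_I\Pi_A\hat a_I\Pi_A\otimes g_I,\qquad Y=\frac{1}{3N^{m/2}}\sum_I\Pi_B\hat b_I\Pi_B\otimes\bar g_I .
\]
We have $\sum_I(\Pi_A\hat a_I\Pi_A)^2\le2N^m$, and likewise on $B$. Also $\langle\Phi|g_I\otimes\bar g_J|\Phi\rangle=\frac1D\tr[g_Ig_J]$. Since $2\sqrt2<3$, \eqref{eq:gue} provides $D=2^d$ and matrices $g_I$ such that $X,Y$ are contractions and $\|W-\frac19\Pi W_0\Pi\|\le N^{-m/2}$.

By~\eqref{eq:typical} and its analogue on $B$, $\tr[\rho^{\otimes mN}W]$ tends to $\frac19\tr[\rho^{\otimes m}(\hat a\otimes\hat b)]>\nu^m$ as $N\to\infty$. The first bound in~\eqref{eq:block} follows by the Cauchy--Schwarz inequality. For $\eta=\rho_A^{\otimes mN}\otimes\sigma$, \eqref{eq:W0} and~\eqref{eq:typical} give
\[
\|\Pi W_0\Pi\,\eta^{1/2}\|_2\le\|W_0\Pi_B\,\eta^{1/2}\|_2+\|W_0\|\,\|(1-\Pi_A)\eta^{1/2}\|_2=O(N^{-m/2}).
\]
Hence $\|W\eta^{1/2}\|_2=O(N^{-m/2})$, which is the second bound.
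\end{proof}

\section{Problem Definition and Operational Quantities}\label{sc:prob}

In a \emph{$k$-bit protocol}, Alice holds $A^nA'$ and Bob holds $B^nB'$. The state $\omega_{A'B'}$ is chosen by them, has any finite dimension, and is independent of the source. They apply local instruments and exchange at most $k$ bits in total, in any number of rounds. The transcript so far determines who speaks next. At the end Bob accepts or rejects the null hypothesis. By teleportation, a qubit can be sent at a cost of two bits.

Along a fixed transcript $j$, each party applies a local trace non-increasing map. The test that describes acceptance is therefore
\begin{equation}\label{eq:test}
T=\sum_j\tr_{A'B'}\big[\omega_{A'B'}(P_j\otimes Q_j)\big],\qquad0\le P_j\le1_{A^nA'},\quad0\le Q_j\le1_{B^nB'},
\end{equation}
with at most $2^k$ terms. Its errors are
\begin{equation}
\alpha(T):=1-\tr[\rho^{\otimes n}T],\qquad\beta(T):=\max_{\sigma_{B^n}}\tr[(\rho_A^{\otimes n}\otimes\sigma_{B^n})T]=\big\|\tr_{A^n}[\rho_A^{\otimes n}T]\big\| .
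\end{equation}
The last expression shows that $\beta(T\otimes T')=\beta(T)\beta(T')$. Let $\hat\alpha_n(R,E)$ be the infimum of $\alpha(T)$ over $\lfloor nR\rfloor$-bit protocols with $\beta(T)\le2^{-nE}$. We call $(R,E)$ \emph{achievable} if $\hat\alpha_n(R,E)\to0$, and define
\begin{equation}
R^*(E):=\inf\{R:(R,E)\text{ is achievable}\},\qquad\Esc(R,E):=\lim_{n\to\infty}-\frac1n\log\big(1-\hat\alpha_n(R,E)\big).
\end{equation}
The limit exists by Fekete's lemma, because product tests make $1-\hat\alpha_n$ supermultiplicative. All our converses use only $\sigma_{B^n}=\rho_B^{\otimes n}$, so the results also hold for that simple alternative.

Two observations will be used repeatedly. First, suppose that a test $T$ is applied to each of $L$ blocks. Under any alternative, the union bound gives
\begin{equation}\label{eq:repeat}
\Pr[\text{at least $\kappa L$ blocks are accepted}]\le2^L\beta(T)^{\kappa L}.
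\end{equation}
Second, if $(R_0,E_0)$ is achievable, then discarding some of the copies shows that
\begin{equation}\label{eq:scale}
R^*(E)/E\le R_0/E_0\qquad\text{for }0<E\le E_0 .
\end{equation}

\subsection{The Acceptance Polynomial}

To a test $T$ we associate the polynomial $f(z):=\tr[\rho_z^{\otimes n}T]$. It satisfies $f(1)=1-\alpha(T)$ and $f(0)\le\beta(T)$. We bound it on a large disc and on a small one.

\begin{lemma}\label{lm:outer}
Every $k$-bit protocol satisfies $|f(z)|\le\sqrt{2^kf(0)}$ for $|z|\le1/\mu$.
\end{lemma}

\begin{proof}
Fix a term $P\otimes Q$ of~\eqref{eq:test}, and let $f_j(z)=\tr[(\rho_z^{\otimes n}\otimes\omega)(P\otimes Q)]$ be its contribution to $f$. Define the positive operators $F=\tr_{A^n}[\rho_A^{\otimes n}P]$ on $A'$ and $G=\tr_{B^n}[\rho_B^{\otimes n}Q]$ on $B'$. Since the marginals have full rank, $P$ and $Q$ are supported within the supports of $1\otimes F$ and $1\otimes G$. Put
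\[
a=F^{-1/4}PF^{-1/4},\qquad b=G^{-1/4}QG^{-1/4},\qquad\xi=(F\otimes G)^{1/4}\,\omega\,(F\otimes G)^{1/4}.
\]
Then $f_j(z)=\tr[(\rho_z^{\otimes n}\otimes\xi)(a\otimes b)]$.

Let $\tau=\rho_A^{\otimes n}\otimes\xi_{A'}$ and consider
\[
H(\zeta)=\tau^{\zeta/2}F^{-\zeta/2}\,P\,F^{-(1-\zeta)/2}\tau^{(1-\zeta)/2}.
\]
On $\operatorname{Re}\zeta=1$ the last two factors are contractions. Using $P^2\le P$ and then tracing out $A^n$, we find
\[
\|H(\zeta)\|_2^2\le\tr\big[\tau F^{-\zeta/2}P^2F^{-\bar\zeta/2}\big]\le\tr\big[\xi_{A'}F^{-\zeta/2}FF^{-\bar\zeta/2}\big]\le\tr\xi .
\]
The same bound holds on $\operatorname{Re}\zeta=0$, since $H(\zeta)^\dagger=H(1-\bar\zeta)$. The three-lines theorem yields $\|a\|_\tau^2=\|H(\frac12)\|_2^2\le\tr\xi$, and $b$ is bounded in the same way. Now~\eqref{eq:tensor} gives
\[
|f_j(z)|\le\tr\xi=\tr\big[\omega(F\otimes G)^{1/2}\big]\le\sqrt{\tr[\omega(F\otimes G)]}=\sqrt{f_j(0)} .
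\]
Sum over the at most $2^k$ transcripts and apply the Cauchy--Schwarz inequality.
\end{proof}

The second bound extends to complex $z$ the usual strong converse estimate through the sandwiched R\'enyi divergence of order $p$.

\begin{lemma}\label{lm:inner}
For every even $p\ge2$ there is $C_p\ge1$, depending only on $p$ and $\rho$, such that every test satisfies
\begin{equation}
|f(z)|\le f(0)^{1-1/p}\,2^{nC_p|z|^2}\qquad\text{for }|z|\le1 .
\end{equation}
In particular, if $f(0)\le2^{-nE}$ with $0<E<1$, then
\begin{equation}\label{eq:inner}
|f(z)|\le2^{-nE(1-2/p)}\qquad\text{for }|z|\le r_p:=\sqrt{E/(pC_p)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $p'=p/(p-1)$, $S=\rho_0^{1/(2p')}$ and $M_z=S^{-1}\rho_zS^{-1}$. H\"older's inequality gives
\[
|f(z)|\le\|M_z\|_p^n\,\|S^{\otimes n}TS^{\otimes n}\|_{p'} .
\]
By the Araki--Lieb--Thirring inequality~\cite{Araki}, $\|S^{\otimes n}TS^{\otimes n}\|_{p'}^{p'}\le\tr[\rho_0^{\otimes n}T^{p'}]\le f(0)$. Next, $\|M_z\|_p^p=\tr[(M_z^\dagger M_z)^{p/2}]$ is a polynomial in $z$ and $\bar z$. Since $M_0=\rho_0^{1/p}$, its constant term is $1$ and its linear term is $\frac p2(z+\bar z)\tr[\rho-\rho_0]=0$. Hence $\|M_z\|_p\le2^{C_p|z|^2}$ on the unit disc for a suitable $C_p$.
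\end{proof}

\section{Stein's Lemma}\label{sc:stein}

Our first result says that, given enough copies, the weakness of the correlation costs only an additive constant in communication.

\begin{theorem}\label{th:stein}
Let $\rho_{AB}$ be correlated and $\eps\in(0,1)$. There is a constant $c$ such that, for every $\ell\in\mathbb N$, some protocol on at most $c\,2^\ell$ copies has $\alpha\le\eps$ and $\beta\le c\,2^{-\ell}$. In this protocol Bob sends at most $c$ bits, and Alice replies with at most $\ell+c$ bits. Conversely, every $k$-bit protocol on any number of copies satisfies
\begin{equation}\label{eq:conv}
\beta\ge(1-\alpha)^2\,2^{-k}.
\end{equation}
Consequently, $R^*(E)\ge E$ for all $E>0$, and $\lim_{E\to0}R^*(E)/E=1$.
\end{theorem}

The effect does not rely on free entanglement. Let $Q^*(E)$ be defined like $R^*(E)$, for parties who share no prior entanglement and exchange qubits in a fixed order.

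\begin{theorem}\label{th:qubits}
Every correlated $\rho_{AB}$ satisfies $\limsup_{E\to0}Q^*(E)/E\le1$. If $\rho_{AB}$ is also separable, then $Q^*(E)\ge E$ for all $E>0$, so that $Q^*(E)/E\to1$.
\end{theorem}

Bob's short message, on the other hand, is essential.

\begin{proposition}\label{pr:oneway}
Let $0<t<1$. If $(R,E)$ is achievable for $\rho_t$ by entanglement-assisted protocols in which only Alice speaks, then $R\ge E/t$.
\end{proposition}

This covers every correlated $\rho$ of full rank, because then $\rho_z$ is a state for some $z>1$ and $\rho=(\rho_z)_{1/z}$. The same observation shows that such states have $\mu<1$. Theorem~\ref{th:qubits} and Proposition~\ref{pr:oneway} are proved in Appendices~\ref{app:qubits} and~\ref{app:oneway}.

\subsection{Proof of Achievability}\label{sc:signs}

Since $\rho$ is correlated, there are Hermitian contractions $a,b$ with $\tr[\rho_Aa]=0$ and $\gamma:=\tr[\rho(a\otimes b)]\in(0,\frac12]$. The parties measure each copy with $\{\frac12(1\pm a)\}$ and $\{\frac12(1\pm b)\}$, obtaining signs $x_i$ and $y_i$. For the source $\rho_t$, the products $x_iy_i$ are independent with mean $\gamma t$. Under any alternative, the string $x$ is uniform and independent of $y$. For a block of $N$ copies we write
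\begin{equation}\label{eq:w}
w:=\frac1N\sum_{i=1}^Nx_iy_i,\qquad\text{so that}\quad\Exp w^2=\frac1N\quad\text{under any alternative.}
\end{equation}
If $N$ is a power of two, the local unitary $U_0=\operatorname{diag}(x)\otimes\operatorname{diag}(y)$ acts on $\log N$ EPR pairs and satisfies $\langle\Phi|U_0|\Phi\rangle=w$.

\begin{proof}[Proof of Achievability in Theorem~\ref{th:stein}]
Choose $L$ and $\ell_0$ with $(1-\gamma^2)^L+L2^{-\ell_0}\le\eps$, and take $L$ blocks of $N=2^\ell$ copies. For each block the parties prepare $U_0|\Phi\rangle$ and make $\ell_0+\ell$ parity checks. Bob sends his first $\ell_0$ bits for every block. Alice names the first block that passes these checks, or says that there is none. She also sends her remaining $\ell$ bits for the named block. Bob accepts if a block was named and these bits agree with his.

The checks are diagonal in the Bell basis. We may therefore treat each block as a random Bell state, which equals $\Phi$ with probability $\Exp w^2$. Under the null hypothesis $\Exp w^2\ge\gamma^2$. An error requires either that no block is $\Phi$, or that some other Bell state passes $\ell_0$ checks. Hence $\alpha\le\eps$. Under any alternative, a given block passes all its checks with probability at most $1/N+2^{-\ell}$. Hence $\beta\le2L\,2^{-\ell}$.

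For the statement about rates, let $\eps<\frac12$. Run many instances of this protocol in parallel, and accept if at least a fraction $1-2\eps$ of them accept. The type-I error vanishes by the law of large numbers. For large $\ell$, \eqref{eq:repeat} and~\eqref{eq:scale} give
\[
\limsup_{E\to0}\frac{R^*(E)}{E}\le\frac{\ell+2c}{(1-2\eps)(\ell-\log c)-1}.
\]
Let $\ell\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{Proof of Optimality}

\begin{proof}[Proof of Optimality in Theorem~\ref{th:stein}]
Since $\mu\le1$, Lemma~\ref{lm:outer} applies at $z=1$ and gives~\eqref{eq:conv}. Thus $1-\hat\alpha_n(R,E)\le2^{-n(E-R)/2}$, and no pair with $R<E$ is achievable.
\end{proof}

\section{Strong Converse Exponent}\label{sc:sc}

We now ask how quickly detection fails when the required exponent is at least the communication rate.

\begin{theorem}\label{th:sc}
Let $\rho_{AB}$ be correlated, with maximal correlation $\mu$. As $E\to0$, uniformly in $0<R\le E$,
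\begin{equation}
\Esc(R,E)=\frac{E-R}{2}+\frac{E+R}{\log(1/E)}\Big(\log\frac1\mu+o(1)\Big).
\end{equation}
This expansion is attained by protocols in which only Alice speaks.
\end{theorem}

Taking $R=E$ recovers the maximal correlation of any correlated state from operational data:
\begin{equation}
\log\frac1\mu=\lim_{E\to0}\frac{\log(1/E)}{2E}\,\Esc(E,E).
\end{equation}

\subsection{Proof of Achievability}

\begin{proof}[Proof of Achievability in Theorem~\ref{th:sc}]
Fix $0<\nu<\mu$ and take $m,C$ from Proposition~\ref{pr:block}. Let $E$ be small, put $N=\lfloor1/E\rfloor$, and take the corresponding $X,Y,W$. Define
\[
k=\lfloor nR\rfloor,\qquad\ell=\Big\lceil\frac{n(E+R)}{2}\Big\rceil,\qquad L=\Big\lceil\frac{\ell}{m\log N-\log C}\Big\rceil .
\]
For large $n$ we have $1\le k\le\ell$. We use $L$ blocks of $mN$ copies. These are available for small $E$ and large $n$, because $\lim_nLmN/n\le m/(m\log N-\log C)<1$.

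The parties share $|\Phi\rangle$ on $L$ copies of $A'B'$. They apply two-outcome instruments whose successful branches have Kraus operators $X^{\otimes L}$ and $Y^{\otimes L}$. Then they make $\ell$ parity checks on the whole shared register, obtaining strings $u$ and $v$. With one bit, Alice reports whether her instrument succeeded and the first $\ell-k+1$ bits of $u$ are zero. She then sends the other $k-1$ bits of $u$. Bob accepts if her report is positive, his own instrument succeeded, and $v=u$.

There are $2^{k-1}$ strings that lead to acceptance. By Section~\ref{sc:checks}, the test satisfies
\[
2^{k-1-\ell}(W^\dagger W)^{\otimes L}\le T\le2^{k-1-\ell}\big((W^\dagger W)^{\otimes L}+2^{-\ell}\big).
\]
Since $\beta$ is multiplicative and $(CN^{-m})^L\le2^{-\ell}$, \eqref{eq:block} gives
\[
\beta(T)\le2^{k-2\ell}\le2^{-nE},\qquad1-\alpha(T)\ge2^{k-1-\ell}\nu^{2mL}.
\]
Letting $n\to\infty$, we obtain
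\[
\Esc(R,E)\le\frac{E-R}{2}+\frac{(E+R)\log(1/\nu)}{\log N-\frac1m\log C}.
\]
The denominator is $(1+o(1))\log(1/E)$, independently of $R$, and $\nu<\mu$ was arbitrary.
\end{proof}

\subsection{Proof of Optimality}

\begin{proof}[Proof of Optimality in Theorem~\ref{th:sc}]
Let $R>0$ be arbitrary, let $0<E<1$, and fix an even $p>4$. Consider a $\lfloor nR\rfloor$-bit protocol with $\beta\le2^{-nE}$. Lemma~\ref{lm:outer} gives $|f|\le2^{-n(E-R)/2}$ on $|z|=1/\mu$, and~\eqref{eq:inner} bounds $f$ on $|z|=r_p$. Apply~\eqref{eq:circles} at $r=1$, with
\[
\theta=\frac{\log(1/\mu)}{\log(1/(\mu r_p))}=\frac{2\log(1/\mu)+o(1)}{\log(1/E)}\qquad\text{as }E\to0 .
\]
Since $f(1)=1-\alpha$, this yields
\begin{equation}\label{eq:scconv}
\Esc(R,E)\ge(1-\theta)\frac{E-R}{2}+\theta E\Big(1-\frac2p\Big)\ge\frac{E-R}{2}+\theta\Big(1-\frac4p\Big)\frac{E+R}{2}.
\end{equation}
The number $\theta$ does not depend on $R$, and $p$ may be taken arbitrarily large.
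\end{proof}

\section{Second Order and Weak Correlations}\label{sc:second}

We return to vanishing type-I error and study the excess rate $R^*(E)-E$. We write $R_t^*$ for the optimal rate of the source $\rho_t$. This source has the same marginals as $\rho$, and hence the same alternative.

\begin{theorem}\label{th:second}
Let $\rho_{AB}$ be correlated. There are positive constants $t_0,c_0,c_1,c_2$, depending only on $\rho_{AB}$, such that
\begin{equation}\label{eq:weak}
\frac{c_1E}{t\log(t^2/E)}\le R_t^*(E)-E\le\frac{c_2E}{t\log(t^2/E)}
\end{equation}
for $0<t\le t_0$ and $0<E\le c_0t^2$. Moreover, as $E\to0$,
\begin{equation}\label{eq:secondorder}
\Big(4\log\frac1\mu-o(1)\Big)\frac{E}{\log(1/E)}\le R^*(E)-E\le\frac{c_2E}{\log(1/E)} .
\end{equation}
\end{theorem}

The excess rate thus has exact order $E/\log(1/E)$ whenever $\mu<1$, and in particular for all correlated states of full rank.

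\subsection{Amplifying the Correlation}

We amplify the amplitude $w$ of~\eqref{eq:w} using approximate reflections about $\Phi$. An additive error in the amplitude would spoil the type-II bound. We avoid it by keeping the seeds in superposition, which makes the amplitude an exact polynomial in $w$.

\begin{lemma}\label{lm:amplify}
Let $N$ be a power of two and $J\ge0$ an integer. Given $x,y\in\{\pm1\}^N$, Alice and Bob can use shared entanglement and at most $26\cdot3^J$ bits to prepare a pure state $|\psi\rangle$ on two registers of equally many qubits, such that $w_J:=\langle\Phi|\psi\rangle$ is real and
\begin{equation}
|w_J|\le3^J|w|\quad\text{always},\qquad|w_J|\ge\tfrac34\,3^J|w|\quad\text{if }3^J|w|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
The reflection $V_s=2\Pi_s-1$ for a seed $s=(P_1,\dots,P_\ell)$ can be applied exactly with $4\ell$ bits, as follows. Alice prepares $\ell$ qubits in $|+\rangle$, applies $P_i$ controlled on the $i$-th one, and teleports them to Bob. He applies the controlled $\bar P_i$ in the same order. The qubits now record the eigenvalues of the $P_i\otimes\bar P_i$ in the basis $|\pm\rangle$. Bob reflects them about $|+\rangle^{\otimes\ell}$, and the parties undo the preceding steps.

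For a pair of registers, call the span of the vectors $|i\rangle|i\rangle$ the diagonal subspace. It contains $|\Phi\rangle$ and is preserved by $U_0$ and by every $V_s$. We construct unitaries $U_j$ on the diagonal subspaces of growing registers, such that $U_j$ and $U_j^\dagger$ can each be applied exactly with $k_j$ bits. We start from $U_0$, with $k_0=0$.

Given $U_j$, consider seeds $s,s'$ that each consist of $j+6$ Pauli strings on its register. Enlarge each party's register by qubits that hold $(s,s')$. On the new diagonal subspace both parties hold the same seeds, so they can apply
\[
U_{j+1}=\bigoplus_{s,s'}U_jV_sU_j^\dagger V_{s'}U_j
\]
by controlling their gates locally. Thus $k_{j+1}=3k_j+8(j+6)$, and
\[
k_J\le\tfrac83\,3^J\sum_{j\ge0}(j+6)3^{-j}=26\cdot3^J .
\]

Let $w_j=\langle\Phi|U_j|\Phi\rangle$, so that $w_0=w$, and take $|\psi\rangle=U_J|\Phi\rangle$. In the enlarged state $|\Phi\rangle$ the seeds are in uniform superposition. Hence $w_{j+1}$ is an average over independent $s$ and $s'$. By~\eqref{eq:hash}, $\Exp_sV_s=\lambda+(1-\lambda)\Phi$, where $\lambda=2\delta_j-1$ and $\delta_j=2^{-j-6}$. By induction each $w_j$ is real, and
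\[
w_{j+1}=\lambda^2w_j+2\lambda(1-\lambda)w_j+(1-\lambda)^2w_j^3=w_j\big(1-4(1-\delta_j)^2(1-w_j^2)\big).
\]
The last factor lies in $[-3,1]$, which proves the upper bound. Its modulus is at least $3(1-\frac83\delta_j-\frac43w_j^2)$. If $3^J|w|\le1$, then
\[
\sum_{j<J}\Big(\frac83\delta_j+\frac43w_j^2\Big)\le\frac1{12}+\frac43\cdot\frac{9^Jw^2}{8}\le\frac14 .
\]
The lower bound follows from $\prod_j(1-e_j)\ge1-\sum_je_j$ for $e_j\in[0,1]$.
\end{proof}

\subsection{Proof of Achievability}

\begin{proof}[Proof of Achievability in Theorem~\ref{th:second}]
We prove the upper bound in~\eqref{eq:weak} for all $t\in(0,1]$. The case $t=1$ then gives the upper bound in~\eqref{eq:secondorder}.

Choose $J\ge0$ with $\frac16<3^J\gamma t\le\frac12$. For an integer $\ell\ge9$, let $N$ be the power of two in $[9^J2^\ell,\,2\cdot9^J2^\ell)$. Form $L=\lfloor n/N\rfloor$ blocks and apply Lemma~\ref{lm:amplify} to each. Under the null hypothesis, $3^Jw$ has mean in $(\frac16,\frac12]$ and variance at most $2^{-\ell}$. By Chebyshev's inequality it lies in $[\frac1{12},1]$ with probability at least $\frac12$. Therefore
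\[
\kappa:=\Exp w_J^2\quad\text{satisfies}\quad2^{-9}\le\kappa\le\tfrac14+2^{-\ell}<1 .
\]

The parties now test the blocks in $\ell$ rounds, dropping a block as soon as it fails. In round $i$ they make one parity check on each surviving block. Alice sends her bits. Bob replies with the number of failures and the index of the failed subset among all subsets of that size. At the end Bob accepts if at least $\kappa L$ blocks survive.

Under the null hypothesis the blocks are independent. Each survives $i$ rounds with probability $\kappa+(1-\kappa)2^{-i}>\kappa$, and fails in round $i$ with probability at most $2^{-i}$. Let $h$ be the binary entropy. By the law of large numbers, with probability tending to one Bob accepts and the communication per block is at most
\[
26\cdot3^J+\sum_{i=1}^\ell\big(\kappa+2^{1-i}+h(2^{-i})\big)+o(1)<26\cdot3^J+\kappa\ell+6 .
\]
Here we used $\sum_ih(2^{-i})\le\sum_i2^{-i}(i+\log e)<4$. We impose the right-hand side as a hard budget, and Bob rejects if it runs out.

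The budget can only lower the type-II error, so we ignore it when bounding that error. Under any alternative, a block survives with probability at most $9^J/N+2^{-\ell}\le2^{1-\ell}$, by~\eqref{eq:w} and Lemma~\ref{lm:amplify}. Hence~\eqref{eq:repeat} gives $\beta\le2^{-L(\kappa\ell-2)}$. If $\ell$ exceeds an absolute constant, then $\kappa\ell\ge6$, and the pair
\[
R_0=\frac{\kappa\ell+6+26\cdot3^J}{N},\qquad E_0=\frac{\kappa\ell-3}{N}
\]
is achievable. It satisfies $E_0\ge1/N\ge2\gamma^2t^22^{-\ell}$ and $R_0/E_0\le1+c/(t\ell)$, where $c$ depends only on $\gamma$.

Given $E\le c_0t^2$, take $\ell=\lfloor\log(2\gamma^2t^2/E)\rfloor$, so that $E\le E_0$. If $c_0$ is small enough, then $\ell$ exceeds the absolute constant above and $\ell\ge\frac12\log(t^2/E)$. The claim follows from~\eqref{eq:scale}.
\end{proof}

\subsection{Proof of Optimality}

\begin{proof}[Proof of Optimality in Theorem~\ref{th:second}]
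If $(R,E)$ is achievable for $\rho$, then $\Esc(R,E)=0$ and $R\ge E$. So~\eqref{eq:scconv} gives $R-E\ge2\theta(1-4/p)E$. Since $p$ is arbitrary, this proves the lower bound in~\eqref{eq:secondorder}.

For~\eqref{eq:weak} we also use that $f$ is a probability on a real interval. Since $\rho_0>0$, there is $z_0\in(0,1]$ such that $\rho_z$ is a state for all $z\in[-z_0,z_0]$. Put $t_0=z_0/2$, and decrease $c_0$ so that $c_0\le1/(16C_4)$.

Let $(R,E)$ be achievable for $\rho_t$, where $t\le t_0$ and $E\le c_0t^2$. Then $R\ge E$, and there are protocols with $f(0)\le2^{-nE}$ and $f(t)\to1$. We have $|f|\le1$ on $[-z_0,z_0]$. By Lemma~\ref{lm:outer}, $|f|\le2^{n(R-E)/2}$ on the disc $|z|\le z_0$. Hence~\eqref{eq:halfdisc} gives
\[
|f(z)|\le2^{2n(R-E)t/z_0}\qquad\text{for }|z|=2t .
\]
By~\eqref{eq:inner}, $|f|\le2^{-nE/2}$ on $|z|=r_4$, and $r_4<t$. Apply~\eqref{eq:circles} with radii $r_4<t<2t$ and let $n\to\infty$. This gives
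\[
0\le-\frac{E}{2\log(2t/r_4)}+\frac{2(R-E)t}{z_0}.
\]
Finally, $\log(2t/r_4)=\frac12\log(16C_4t^2/E)\le\log(t^2/E)$. The lower bound in~\eqref{eq:weak} follows with $c_1=z_0/4$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{th:qubits}}\label{app:qubits}

\begin{proof}[Proof of Achievability]
We use the signs of Section~\ref{sc:signs} and coherent superdense coding~\cite{Harrow}. Fix $\eps\in(0,\frac12)$. Choose an odd $K$ such that the majority of $K$ products $x_jy_j$ has mean at least $\sqrt{1-\eps}$ under the null hypothesis. A block consists of $4^d$ groups of $K$ copies. Let $e_i\in\{\pm1\}$ be the majority in group $i$. Under any alternative the $e_i$ are independent and uniform.

The parties first create $d$ EPR pairs by sending $d$ qubits. For each block they proceed as follows.
\begin{enumerate}
\item Bob prepares an index register in $2^{-d}\sum_i|i\rangle$. Controlled on $i$, he applies the $i$-th Pauli string to his halves of the pairs, and he sends these $d$ qubits. Alice now holds the $i$-th Bell state.
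\item Controlled on this Bell state, Alice writes her $K$ signs from group $i$ into $K$ qubits and sends them. Bob applies the phase $e_i$ and returns the qubits, which Alice resets by reversing her operation.
\item Alice returns Bob's $d$ qubits, and he undoes the controlled Pauli string. The EPR pairs are restored exactly, and the index register is in the state $2^{-d}\sum_ie_i|i\rangle$.
\item Bob tests whether the index register is in the uniform superposition.
\end{enumerate}
A block costs $2d+2K$ qubits and is accepted with probability $\Exp(4^{-d}\sum_ie_i)^2$. This is at least $1-\eps$ under the null hypothesis, and equals $4^{-d}$ under any alternative. Bob accepts if at least a fraction $1-2\eps$ of the blocks are accepted. The initial $d$ qubits do not affect the rate. By~\eqref{eq:repeat} and the analogue of~\eqref{eq:scale}, for large $d$,
\[
\limsup_{E\to0}\frac{Q^*(E)}{E}\le\frac{2d+2K}{2d(1-2\eps)-1}.
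\]
Let $d\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Optimality]
For separable $\rho$, write $\rho^{\otimes n}=\Exp_x[\phi_x\otimes\chi_x]$ as a finite mixture of pure product states. Then $\rho_0^{\otimes n}=\Exp_{x,y}[\phi_x\otimes\chi_y]$, where $y$ is an independent copy of $x$.

Consider a protocol that sends $q$ qubits, and purify its local operations. Expanding each transmitted qubit in a basis, as in~\cite{Yao,Kremer}, shows that the final state on input $\phi_x\otimes\chi_y$ has the form $\sum_{c\in\{0,1\}^q}|a_c(x)\rangle|b_c(y)\rangle$. If $\Lambda$ is Bob's acceptance effect, the acceptance probability is
\[
\pi(x,y)=\sum_{c,c'}\langle a_{c'}(x)|a_c(x)\rangle\langle b_{c'}(y)|\Lambda|b_c(y)\rangle=\tr[F_xG_y]
\]
for positive semi-definite $2^q\times2^q$ matrices $F_x$ and $G_y$. With $G=\Exp_yG_y$, we have
\[
\pi(x,x)=\tr\big[(G^{1/2}F_xG^{1/2})(G^{-1/2}G_xG^{-1/2})\big]\le\tr[F_xG]\,\tr[G^{-1}G_x].
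\]
The two factors on the right have means at most $\beta$ and $2^q$. Since $\pi\le1$, the Cauchy--Schwarz inequality gives $1-\alpha\le\Exp_x\sqrt{\pi(x,x)}\le\sqrt{2^q\beta}$. Hence $Q^*(E)\ge E$.
\end{proof}

\section{Proof of Proposition~\ref{pr:oneway}}\label{app:oneway}

\begin{proof}
Let $M$ consist of Alice's $k$-bit message together with Bob's share $B'$ of the entanglement. First run her encoder on $\rho^{\otimes n}$; the mutual informations below refer to the resulting state. Since $B'$ is independent of $B^n$ and the message is classical, $I(M\!:\!B^n)\le k$.

Let $\eta_{MB^n}$ be Bob's state for the source $\rho_t^{\otimes n}$. It arises from the previous state by keeping a random set $S$ of the systems $B_i$, each with probability $t$, and replacing the others by $\rho_B$. The $B_i$ are mutually independent. Convexity of the relative entropy, the chain rule and data processing therefore give
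\begin{align*}
D(\eta_{MB^n}\|\eta_M\otimes\rho_B^{\otimes n})&\le\Exp_SI(M\!:\!B_S)=\Exp_S\sum_{i\in S}I(MB_{S\cap\{1,\dots,i-1\}}\!:\!B_i)\\
&\le t\sum_{i=1}^nI(MB_1\cdots B_{i-1}\!:\!B_i)=t\,I(M\!:\!B^n)\le tk .
\end{align*}
Under the alternative $\rho_0^{\otimes n}$, Bob's state is $\eta_M\otimes\rho_B^{\otimes n}$. Data processing under his final measurement yields $(1-\alpha)\log(1/\beta)\le tk+1$. Dividing by $n$ and letting $n\to\infty$ gives $E\le tR$.
\end{proof}

\end{document}
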